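# Bounded Gradient Learning of Underparameterized First-Order Takagi-Sugeno Pi-Sigma Networks with Several Inputs Generically Converges Linearly to a Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** We study batch gradient learning, with a small constant learning rate, of the Pi-Sigma network that realizes a first-order Takagi-Sugeno system. Liu, Yang, Yang and Wu proved that if the weights stay bounded, then the error decreases and its gradient tends to zero. We keep the boundedness assumption and suppose that there are at least two inputs and more samples than weights. We prove that, for almost every training set and almost every initial value, the weights then converge at a linear rate to a local minimum. Neither a nondegeneracy hypothesis nor a penalty term is used. The restriction on the inputs is sharp: with one input, open sets of training sets and initial values give convergence of exact order $1/k$ to a point that is not a local minimum.

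**Keywords** first-order Takagi-Sugeno inference system; Pi-Sigma network; linear convergence; local minimum; non-strict saddle point.

**MR(2020) Subject Classification** 68T07; 93C42; 90C26

## 1. Introduction

The Takagi-Sugeno (T-S) model [1] describes a nonlinear system by IF-THEN rules, and the Pi-Sigma network [2] combines summing and product neurons. Jin, Jiang and Zhu [3] joined the two, so that the rules can be trained as network weights. Convergence of gradient learning was studied for zero-order systems in [4], and for first-order systems by Liu, Yang, Yang and Wu [5]. The theorem of [5] states that, for bounded weights and a small learning rate, the error decreases and its gradient tends to zero. The conclusion of [5] also announces convergence to a local minimum, which that theorem does not establish.

Convergence of the weights to a stationary point was later studied in [6]. It also follows from the general theorem of Absil, Mahony and Andrews [7]. The Łojasiewicz inequality supplies rates that depend on an unspecified exponent; see Attouch and Bolte [8] and, recently, Ibragimov and Jentzen [9]. For almost every initial value, the Hessian at the limit has no negative eigenvalue [10, 11]. Achour, Hryniewicz and Westdickenberg [12] extend saddle avoidance to a class of non-strict saddle points satisfying additional conditions. On the side of the landscape, the closest result is due to Benning and Dereich [13]. They show that for almost all regression problems the error of a shallow analytic network is a Morse function on the non-redundant parameters.

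These results do not decide whether the T-S algorithm reaches a local minimum, or how fast it converges. Redundant parameters cannot be ignored here. They include attracting local minima and also non-strict saddle points (Remark 5.1).

In this paper we settle both questions for bounded learning sequences, generic data and generic initial values, when there are at least two inputs and more samples than weights. The limit is a local minimum and the rate is linear. We also show that with one input both conclusions fail on open sets. The proof classifies the second-order stationary points, establishes a gradient inequality with an explicit exponent at each of them, and excludes the non-strict saddle points by a volume argument. Our dimension count adapts an idea of Sontag [14], and the study of coinciding units through the Hessian goes back to Fukumizu and Amari [15].

Sections 2 and 3 describe the network and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes the paper.

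## 2. First-order Takagi-Sugeno inference system and Pi-Sigma network

### 2.1. First-order Takagi-Sugeno inference system

For $x\in\mathbb R^m$ put $\hat x=(1,x_1,\dots,x_m)^T$. The system has $n$ rules
$$R^i:\ \text{If }x_1\text{ is }A_{1i}\text{ and}\dots\text{and }x_m\text{ is }A_{mi}\text{ then the output is }\ell_i(x)=p_i\cdot\hat x,$$
with Gaussian membership functions $A_{li}(x_l)=\exp(-b_{li}^2(x_l-a_{li})^2)$. As in [5], the trained parameters are the consequents $p_i\in\mathbb R^{m+1}$, the centers $a_i\in\mathbb R^m$ and the reciprocal widths $b_i\in\mathbb R^m$.

### 2.2. Pi-Sigma neural network

The parameters form a vector $W\in\mathbb R^d$, where $d=n(3m+1)$. The output of the network is
$$f(x;W)=\sum_{i=1}^n\ell_i(x)h_i(x),\qquad h_i(x)=\prod_{l=1}^mA_{li}(x_l).\tag{1}$$
Let $S_i=\{l:b_{li}\ne0\}$. We call rule $i$ *flat* if $S_i=\emptyset$, that is, if $h_i\equiv1$. We write $\mathcal A$ for the space of affine functions of $x$, and $\mathcal Q_S=\operatorname{span}\{x_l,x_l^2:l\in S\}$.

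## 3. Gradient-based neuro-fuzzy learning algorithm

A training set $\{x^j,O^j\}_{j=1}^J$ is a point of $\mathbb R^{(m+1)J}$. The words "null" and "almost every" refer to Lebesgue measure. Define the residuals, the error and the residual functional by
$$r_j=f(x^j;W)-O^j,\qquad E(W)=\frac12\sum_{j=1}^Jr_j^2,\qquad \mu(\phi)=\sum_{j=1}^Jr_j\phi(x^j).$$
Then
$$\nabla_{p_i}E=\mu(h_i\hat x),\quad \frac{\partial E}{\partial a_{li}}=2b_{li}^2\,\mu\big(\ell_ih_i(x_l-a_{li})\big),\quad \frac{\partial E}{\partial b_{li}}=-2b_{li}\,\mu\big(\ell_ih_i(x_l-a_{li})^2\big),\tag{2}$$
and
$$\nabla^2E[v,v']=\sum_j Df[v](x^j)\,Df[v'](x^j)+\mu\big(D^2f[v,v']\big),\tag{3}$$
where $D$ denotes differentiation in $W$. The algorithm of [5] is
$$W^{k+1}=G(W^k),\qquad G(W)=W-\eta\nabla E(W),\qquad k=0,1,2,\dots,\tag{4}$$
with a constant $\eta>0$. A point is *second-order stationary* if $\nabla E=0$ and $\nabla^2E$ is positive semidefinite there.

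## 4. Convergence theorems

We use the assumption of [5], with the initial value included.

**(A)** There is $C_0>0$ such that every $W^k$, $k\ge0$, lies in $K=\{W:\|p_i\|,\|a_i\|,\|b_i\|\le C_0,\ 1\le i\le n\}$.

Put $L=\max_K\|\nabla^2E\|$.

**Theorem 4.1** *Let $m\ge2$ and $J>d$. For almost every training set, and for every $\eta>0$, there is a null set $\mathcal N_\eta\subset\mathbb R^d$ with the following property. If $W^0\notin\mathcal N_\eta$, Assumption (A) holds and $\eta<2/L$, then:*

(i) *$E(W^k)$ is nonincreasing, $\nabla E(W^k)\to0$, and $W^k$ converges to a point $W^*$.*

(ii) *$W^*$ is a local minimum of $E$. Its non-flat rules have pairwise different functions $h_i$ and nonconstant consequents $\ell_i$. The function $f(\cdot;W^*)$ belongs to a finite set determined by the training set.*

(iii) *The spectral radius $\rho_*$ of $I-\eta\nabla^2E(W^*)$ on the range of $\nabla^2E(W^*)$ is less than $1$, and for every $\rho\in(\rho_*,1)$,*
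$$\|W^k-W^*\|=O(\rho^k),\qquad E(W^k)-E(W^*)=O(\rho^{2k}).$$

*More generally, (ii) and (iii) hold for any $\eta>0$ and $W^0\notin\mathcal N_\eta$ such that $W^k\to W^*$ and $2/\eta$ is not an eigenvalue of $\nabla^2E(W^*)$.*

Statement (i) is a known consequence of [7] and needs no restriction on $m$, $J$, the data or $W^0$. The new assertions are (ii), (iii) and the next theorem.

**Theorem 4.2** *Let $m=1$, $n\ge1$ and $J>d$. For every training set in a nonempty open set, there are a stationary point $W^*$ that is not a local minimum and a number $\kappa>0$ with the following property. Take $C_0=\|W^*\|+1$ and any $\eta\in(0,2/L)$. Then, for all $W^0$ in a nonempty open set, (A) holds and*
$$\|W^k-W^*\|\sim\frac1{\eta\kappa k},\qquad E(W^k)-E(W^*)\sim\frac1{3\eta^3\kappa^2k^3}.$$

**Remark 4.1** The range $\eta<2/L$ contains the range $\eta<1/C_5$ of [5]. Let $M=\max_j\{\|\hat x^j\|,|O^j|\}$ and $C_1=(C_0+M)\max\{1,C_0\}$. The gradient and Hessian of $e^{-\|t\|^2}$ have norms at most $1$ and $2$. On $K$ and at the samples, the derivatives in $W$ therefore satisfy
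$$\|\nabla h_i\|\le\sqrt2C_1,\quad\|\nabla^2h_i\|\le5C_1^2,\quad\|\nabla f\|^2\le3nC_1^4,\quad\|\nabla^2f\|\le7C_1^3.$$
By (3), $L\le3nJC_1^4+7J(nC_0+1)C_1^4$. In the notation of [5] this is at most $C_4+2C_3\le2C_5$.

## 5. Proof of the convergence theorems

We treat the three statements of Theorem 4.1 in turn, with five lemmas preparing Statement (ii), and then prove Theorem 4.2. The letters $C,c$ denote positive constants that may change from line to line.

**Proof of Statement (i)** Since $K$ is convex, Taylor's formula gives
$$E(W^k)-E(W^{k+1})\ge\eta(1-\eta L/2)\|\nabla E(W^k)\|^2.\tag{5}$$
Hence the error is nonincreasing and the gradient tends to zero.

Theorem 3.2 of [7] concerns an analytic $E$ and a sequence for which $E(W^k)-E(W^{k+1})\ge c\|\nabla E(W^k)\|\|W^{k+1}-W^k\|$, and for which equal consecutive values imply equal consecutive points. It states that such a sequence converges or tends to infinity in norm. By (5) and (A), our sequence converges. $\square$

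### 5.1. Generic training sets

"Definable" means definable in the real exponential field, which is o-minimal [16]. We use these standard facts [17]:

- Discrete definable sets are finite, and definable sets of less than full dimension are null.
- Definable maps do not increase dimension.
- If all fibers of a definable surjection have dimension $k$, then the dimension of the domain exceeds that of the image by $k$.

**Lemma 5.1** *Let $\Theta\subset\mathbb R^q$ be open and definable, with $q<J$. Let $f,\phi_1,\dots,\phi_N$ be analytic and definable on $\mathbb R^m\times\Theta$, and suppose that the functions $\phi_\nu(\cdot;\vartheta)$ are linearly independent for each $\vartheta$. Let $\mu_\vartheta$ be the residual functional of $f(\cdot;\vartheta)$. For almost every training set, $0$ is a regular value of the map $\vartheta\mapsto(\mu_\vartheta(\phi_\nu(\cdot;\vartheta)))_{\nu\le N}$.*

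**Proof** Put $X=(x^1,\dots,x^J)$ and $\Phi=(\phi_\nu(x^j;\vartheta))_{j,\nu}$. The map in question is $\Phi^Tr$.

The zero set of a nonzero analytic definable function on $\mathbb R^m$ has dimension at most $m-1$. So the triples $(\vartheta,v,X)$ with $\|v\|=1$ and $\Phi v=0$ form a set of dimension at most $q+N-1+(m-1)J$. The pairs $(\vartheta,X)$ with $\dim\ker\Phi=k\ge1$ therefore form a set of dimension at most $q+N-k+(m-1)J$.

For each such pair, the output vectors $(O^j)$ with $\Phi^Tr=0$ form an affine space of dimension $J-N+k$. The two dimensions add up to at most $q+mJ<(m+1)J$. Thus, for almost every training set, $\Phi$ has rank $N$ at every zero of the map.

Now fix $X$ and restrict $\vartheta$ to the open set where $\Phi$ has rank $N$. The derivative of $\Phi^Tr$ in $(O^j)$ is $-\Phi^T$, which is onto. By the parametric transversality theorem [18, Chapter 2], $0$ is a regular value for almost every $(O^j)$. Fubini's theorem completes the proof. $\square$

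A *reduced model* is a sum of at most $n$ terms $\ell h$, possibly none, with pairwise different functions $h$. Each term has a prescribed set $S$, and
$$h=\exp\Big(-\sum_{l\in S}b_l^2(x_l-a_l)^2\Big),\qquad b_l\ne0.$$
Each term also has one of three prescribed types.

| Set $S$ | Range of $\ell$ | Span of the parameter derivatives |
|---|---|---|
| empty (flat term) | all of $\mathcal A$ | $\mathcal A$ |
| nonempty | nonconstant affine functions | $h(\mathcal A+\ell\mathcal Q_S)$ |
| nonempty | nonzero constants | $h(\mathbb R+\mathcal Q_S)$ |

There are finitely many reduced models. The parameter $w$ of each ranges over an open definable set of dimension at most $d$. We write $E_0(w)$ for its error and $\mathcal T_w$ for the span of all its parameter derivatives.

Different functions $h$ are linearly independent over the polynomials. Indeed, each has maximum $1$, so their exponents differ by nonconstant polynomials, and one can compare growth along a generic line. Within one term the parameter derivatives are also independent; for the second type, note that $\deg(\ell Q)\ge2$ when $\ell$ and $Q$ are nonconstant. So all parameter derivatives are independent, and $\mathcal T_w$ is the direct sum of the spaces in the table.

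Almost every training set has the following three properties for every reduced model.

**(G1)** The stationary points of $E_0$ have invertible Hessians and are finite in number.

**(G2)** Let $\phi(\cdot;w,\theta)$ be one of the finitely many families used below, each with $\dim w+\dim\theta\le d$. If $w$ is stationary and $\phi\notin\mathcal T_w$, then $\mu(\phi)$ and $\mu(\nabla_\theta\phi)$ do not both vanish. If there is no parameter $\theta$, this means that $\mu(\phi)\ne0$.

**(G3)** Let $w$ be stationary and let the model have a flat term $P\cdot\hat x$. Put $\mathcal V_S=\{\mu(Q\hat x):Q\in\mathcal Q_S\}\subset\mathbb R^{m+1}$. Then $P\ne0$, and $P$ is not orthogonal to any nonzero intersection of spaces $\mathcal V_S$.

For (G1), apply Lemma 5.1 to the parameter derivatives. For (G2), adjoin $\phi$ to them, on the open set where $\phi\notin\mathcal T_w$. At a zero, the derivative of $(w,\theta)\mapsto(\nabla E_0,\mu(\phi))$ must have rank $\dim w+1$, which forces $\mu(\nabla_\theta\phi)\neq0$.

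For (G3), replace each $O^j$ by $O^j+q\cdot\hat x^j$. This moves the stationary points by $P\mapsto P+q$ and leaves their functionals $\mu$ unchanged. Starting from data that satisfy (G1), the vectors $q$ for which (G3) fails lie in finitely many proper affine subspaces. By Fubini's theorem and translation invariance, the definable set of data violating (G3) is null.

Until the end of Section 5.4 we fix a training set with (G1)–(G3) and assume $m\ge2$.

### 5.2. Second-order stationary points

**Lemma 5.2** *At a second-order stationary point, let $F$ be the set of flat rules. Then:*

(a) *The non-flat rules have pairwise different $h_i$ and nonconstant $\ell_i$.*

(b) *If $i\notin F$ and $l\notin S_i$, then $\mu(\ell_ih_ix_l)\ne0$.*

(c) *Suppose $F\ne\emptyset$. Put $P=\sum_{i\in F}p_i$, $U_l=\mu(x_l\hat x)$ and $V_{li}=\mu((x_l-a_{li})^2\hat x)$. Then $P\ne0$ and $V_{li}\ne0$. Moreover, for $i\in F$ let $q_i\ne0$ be a vector of which $p_i$ is a multiple. If real numbers $c_{li}$ and a vector $\xi$ satisfy*
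$$c_{li}\,q_i\cdot U_l=c_{li}\,q_i\cdot V_{li}=0\quad(1\le l\le m),\qquad\sum_lc_{li}V_{li}=\|p_i\|\,\xi\tag{6}$$
*for all $i\in F$, then $\xi=0$ and all $c_{li}=0$.*

**Proof** By (2), $\mu$ annihilates $h_i\mathcal A$ and $h_i\ell_i\mathcal Q_{S_i}$ for every $i$. Merge the rules with equal $h_i$, and delete the non-flat terms whose total consequent is zero. This gives a stationary point $w$ of a reduced model, with the same $\mu$. Since the Hessian of $E$ is positive semidefinite,
$$\nabla^2E[v,v]=0\quad\Longrightarrow\quad\nabla^2E[v,v']=0\ \text{ for all }v'.\tag{7}$$

(a) Suppose that $i\notin F$ and that either $h_i=h_{i'}$ for some $i'\ne i$, or $\ell_i=0$. In the first case, let $v$ add an affine function to $\ell_i$ and subtract it from $\ell_{i'}$, and let $v'$ vary $(a_i,b_i)$. In the second case, let $v$ vary $(a_i,b_i)$ and let $v'$ vary $p_i$. In both cases $f$ is constant along the line in direction $v$. So (3) and (7) give
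$$\mu(h_i\ell Q)=0\qquad(\ell\in\mathcal A,\ Q\in\mathbb R+\mathcal Q_{S_i}).\tag{8}$$

If $h_i$ was deleted, (8) contradicts (G2) for $\phi=h_i$ and $\theta=(a_{li},b_{li})_{l\in S_i}$. Here $\dim w\le d-3m-1$ and $\dim\theta\le2m$.

If $h_i$ was retained, take $l\in S_i$. By unique factorization, $h_ix_kx_l^2\in\mathcal T_w$ is possible only if the linear part of the total consequent is a nonzero multiple of $x_k$. This fails for $k=1$ or for $k=2$. For that $k$, (8) contradicts (G2) with $\phi=h_ix_kx_l^2$.

It remains to exclude that $\ell_i$ is a nonzero constant $p$. Take $l\in S_i$ and $k\ne l$. Let $v$ be the direction
$$\dot a_{li}=1,\qquad\dot\ell_i=-2pb_{li}^2(x_l-a_{li}).$$
Then $Df[v]=0$, and $D^2f[v,v]$ lies in $h_i\operatorname{span}\{1,x_l,x_l^2\}$, which $\mu$ annihilates. So $\nabla^2E[v,v]=0$. Applying (7) with the direction $\dot\ell_i=x_k$ as $v'$ gives $\mu(h_ix_kx_l)=0$. But $h_ix_kx_l\notin\mathcal T_w$, contrary to (G2).

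(b) For $Q\in\mathcal Q_{S_i}$ the polynomial $\ell_i(x_l-Q)$ has degree at least two. So $\ell_ih_ix_l\notin\mathcal T_w$, and (G2) applies.

(c) We have $P\ne0$ by (G3). Since $\mu(\hat x)=0$, the first entry of $V_{li}$ is $\mu(x_l^2)$, which is nonzero by (G2). For each $i$, the vectors $U_l,V_{li}$ with $l\in S$ span $\mathcal V_S$.

Put $T_i=\{l:c_{li}\ne0\}$. By (6), $q_i\perp\mathcal V_{T_i}$. The intersection of the spaces $\mathcal V_{T_i}$ over those $i\in F$ with $p_i\ne0$ is therefore orthogonal to $P$, and it contains $\xi$. By (G3) it is zero, so $\xi=0$. If $|F|=1$, then $\mathcal V_{T_i}=0$, so $T_i=\emptyset$ and we are done.

Let $|F|\ge2$ and suppose that some $T_i$ is nonempty. The function $\ell=q_i\cdot\hat x$ satisfies $\mu(\ell\mathcal Q_{T_i})=0$. It is nonconstant because $\mu(x_l^2)\neq0$. The nonzero polynomial $Q=\sum_lc_{li}(x_l^2-2a_{li}x_l)$ satisfies $\mu(Q\mathcal A)=0$, by (6). Since $\ell Q\notin\mathcal T_w$, this contradicts (G2) for $\phi=\ell Q$ and $\theta=(\ell,Q)\in\mathcal A\times\mathcal Q_{T_i}$. Here $\dim w\le d-5m-1$ and $\dim\theta\le3m+1$. $\square$

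Fix a second-order stationary point $W^*$. From now on $S_i,F,U_l,V_{li}$ refer to $W^*$. Put
$$\mathcal I=\{(l,i):b_{li}^*=0\},\qquad F_0=\{i:p_i^*=0\}\subset F.$$
We use orthonormal linear coordinates $(w,z,(b_\alpha)_{\alpha\in\mathcal I})$ on $\mathbb R^d$:

- $w$ consists of $p_i$ and $(a_{li},b_{li})_{l\in S_i}$ for $i\notin F$, together with $|F|^{-1/2}P$ if $F\ne\emptyset$.
- $z$ consists of the centers $a_\alpha$, $\alpha\in\mathcal I$, and orthonormal coordinates of $(p_i-P/|F|)_{i\in F}$.

When all $b_\alpha$ vanish, the network is a reduced model with parameter $w$. The error depends analytically on the squares $b_\alpha^2$, so
$$E=E_0(w)+\sum_{\alpha\in\mathcal I}b_\alpha^2\,H_\alpha\big(w,z,(b_{\alpha'}^2)_{\alpha'\in\mathcal I}\big)\tag{9}$$
with analytic $H_\alpha$. Put $\lambda_\alpha(z)=H_\alpha(w^*,z,0)$. Explicitly,
$$\lambda_{li}(z)=-\mu\big(\ell_ih_i(x_l-a_{li})^2\big)\quad\text{at the point }(w^*,z,0).\tag{10}$$
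Every point $(w^*,z,0)$ is stationary, with Hessian $\operatorname{diag}(\nabla^2E_0(w^*),\,0,\,(2\lambda_\alpha(z))_\alpha)$. Hence $\lambda_\alpha(z^*)\ge0$, and $\nabla^2E_0(w^*)$ is positive definite by (G1).

Let $\mathcal I_0=\{\alpha\in\mathcal I:\lambda_\alpha(z^*)=0\}$, and call $W^*$ *exceptional* if $\mathcal I_0\ne\emptyset$. By (9), a second-order stationary point that is not exceptional is a local minimum.

**Remark 5.1** Exceptional points exist for almost every training set. Let $\ell$ be the least squares affine fit, which is nonconstant for almost all data. Take all $b_{li}=0$ and all $\ell_i=\ell/n$. Then
$$n\lambda_{li}=2a_{li}\mu(\ell x_l)-\mu(\ell x_l^2),$$
and $\mu(\ell x_l)\ne0$ by (G2). Choose the centers so that all $\lambda_{li}=0$. The resulting point is second-order stationary. It is not a local minimum, because arbitrarily close points with the same error have some $\lambda_{li}<0$. So avoidance of strict saddle points cannot by itself prove Theorem 4.1.

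Choosing instead all $\lambda_{li}>0$ gives local minima. Near them, for small $\eta$, the vector $y=(w-w^*,(b_\alpha))$ contracts and $z$ moves by $O(\|y\|^2)$ per step. So the hypotheses of Theorem 4.1 hold on a nonempty open set of initial values.

**Lemma 5.3** *Near a second-order stationary point $W^*$, with $g=\|\nabla E(W)\|$, we have*
$$|E(W)-E(W^*)|\le Cg^{4/3}.$$
*If $F_0=\emptyset$, the exponent $4/3$ can be replaced by $3/2$.*

**Proof** Let $\mu$ be the residual functional at $W$, and put
$$\sigma_i=\sum_{l\notin S_i}b_{li}^2,\qquad\omega=\sum_i\|p_i\|\sigma_i.$$
Let $\psi_i$ be $\ell_ih_i$ at $W$ minus $\ell_ih_i$ at $(w,z,0)$. At the samples, $\psi_i=O(\|p_i\|\sigma_i)$.

Up to a constant factor, each component of $\nabla E_0(w)$ is a partial derivative of $E$ at $(w,z,0)$ in a weight of a rule $i\notin F_0$. For the components belonging to $P$ we use a rule in $F\setminus F_0$, which exists by Lemma 5.2(c). Since $\sigma_i=O(\omega)$ for $i\notin F_0$, these derivatives differ by $O(\omega)$ from those at $W$. As $\nabla^2E_0(w^*)$ is invertible,
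$$\|w-w^*\|=O(g+\omega),\qquad\|r-r^*\|=O(g+\omega).\tag{11}$$

We claim that $\omega=O(g)$. Otherwise there is a sequence $W\to W^*$ with $\omega>0$ and $g=o(\omega)$. For $i\notin F$, the center derivatives in (2) and Lemma 5.2(b) give $\sigma_i=O(g)=o(\omega)$. So $F\ne\emptyset$, and $\mu(\hat x)=O(\omega)$ by (11). Along a subsequence, for $i\in F$,
$$\frac{p_i}{\|p_i\|}\to q_i,\qquad\frac{\|p_i\|b_{li}^2}{\omega}\to c_{li},\qquad\frac{\mu(\hat x)}\omega\to\xi,$$
where $p_i/\|p_i\|$ means any unit vector if $p_i=0$. The numbers $c_{li}$ have sum $1$. By (2),
$$\frac{\partial E}{\partial a_{li}}=2b_{li}^2\,p_i\cdot(U_l+o(1)),\qquad b_{li}\frac{\partial E}{\partial b_{li}}=-2b_{li}^2\,p_i\cdot(V_{li}+o(1)),$$
$$\nabla_{p_i}E=\mu(\hat x)-\sum_lb_{li}^2V_{li}+o(\sigma_i).$$
Divide the first two identities by $\omega$ and multiply the third by $\|p_i\|/\omega$. In the limit we obtain (6) at $W^*$. Hence all $c_{li}=0$, a contradiction. The claim follows.

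Now (11) gives
$$E(W)-E(W^*)=E_0(w)-E_0(w^*)+\sum_i\mu(\psi_i)+O(\omega^2)=\sum_i\mu(\psi_i)+O(g^2).$$
Expanding the exponential in $\psi_i$, we find
$$\mu(\psi_i)=\frac12\sum_{l\notin S_i}b_{li}\frac{\partial E}{\partial b_{li}}+O(\|p_i\|\sigma_i^2)=O(\sigma_i^{1/2}g).$$
For $i\notin F_0$ this is $O(g^{3/2})$. For $i\in F_0$ we also have
$$\mu(\psi_i)=p_i\cdot\big(\nabla_{p_i}E-\mu(\hat x)\big)=O(\|p_i\|g).$$
Multiplying this bound by the square of the previous one gives $|\mu(\psi_i)|^3\le C\omega g^3\le Cg^4$. $\square$

We convert the lemma into rates by the usual argument (compare [8]). Suppose that $W^k\to W^*$ and $\eta\|\nabla^2E(W^*)\|<2$. Put
$$\gamma=1\ \text{ if }F_0=\emptyset,\qquad\gamma=1/2\ \text{ otherwise}.$$
For large $k$, the numbers $e_k=E(W^k)-E(W^*)$ satisfy $e_k-e_{k+1}\ge c\|\nabla E(W^k)\|^2$, and so $e_k\ge0$. By Lemma 5.3, $e_k-e_{k+1}\ge ce_k^{3/2}$, whence $e_k=O(k^{-2})$. If $F_0=\emptyset$, then $e_k-e_{k+1}\ge ce_k^{4/3}$ and $e_k=O(k^{-3})$. Summing, and applying the Cauchy-Schwarz inequality on dyadic blocks, we obtain
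$$\sum_{t\ge k}\|W^{t+1}-W^t\|^2=O(k^{-2}),\qquad\|W^k-W^*\|=O(k^{-\gamma}).\tag{12}$$

### 5.3. Avoidance of exceptional points

The next lemma is the classical reduction to a center manifold with differentiable asymptotic phase (compare Fenichel [19]). We include a proof because our maps need not be invertible.

**Lemma 5.4** *Let $T$ be a smooth map near a fixed point $0$, and let every eigenvalue of $DT(0)$ equal $1$ or have modulus less than $1$. After a modification of $T$ outside a neighborhood of $0$, there is an invariant $C^3$ manifold $\mathcal M$ that is tangent to the generalized eigenspace of $1$ and contains all fixed points near $0$. There are also $\rho_0<1$ and a $C^1$ submersion $\pi$ from a neighborhood of $0$ into $\mathcal M$, equal to the identity on $\mathcal M$, such that*
$$\|T^kX-T^k\pi X\|\le C\rho_0^k\|X\|\qquad(k\ge0).\tag{13}$$

**Proof** The center manifold theorem [20, Section 2] gives a locally invariant $C^3$ manifold with the stated tangent space. Choose coordinates $(\zeta,y)$ in which it is $\{y=0\}$ and $DT(0)$ is block diagonal. Fix $\rho_0<1$ above the spectral radius of the $y$-block, and $\delta>0$ with $\rho_0(1+\delta)^3<1$.

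Choose adapted norms and cut off the nonlinear terms. Then $\mathcal M=\{y=0\}$ is invariant, $R=T|_{\mathcal M}$ is a diffeomorphism, and the second derivatives of $T$ and $R^{-1}$ are bounded. Writing $y^+$ for the $y$-component of $T$, we also have
$$\|DT\|,\ \|DR^{-1}\|\le1+\delta,\qquad\|\partial_yy^+\|\le\rho_0,\qquad\|\partial_\zeta y^+\|\le C\|y\|.$$
For $(\zeta_k,y_k)=T^kX$ with $X$ near $0$, it follows that $\|y_k\|\le\rho_0^k\|y_0\|$ and $\|D_Xy_k\|=O(k\rho_0^k(1+\delta)^k)$. In particular, fixed points lie on $\mathcal M$.

Put $\pi_k(X)=R^{-k}\zeta_k$. Then
$$\pi_{k+1}-\pi_k=R^{-k}\big(\zeta_k+\Delta(\zeta_k,y_k)\big)-R^{-k}(\zeta_k),$$
where $\Delta$ has bounded first and second derivatives and vanishes for $y=0$. The chain rule gives $\|D^2R^{-k}\|=O((1+\delta)^{2k})$. Hence $\|\pi_{k+1}-\pi_k\|_{C^1}=O(k\rho_0^k(1+\delta)^{3k})$, and $\pi_k$ converges in $C^1$ to a map $\pi$.

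This map is the identity on $\mathcal M$, so it is a submersion near $0$. Finally,
$$\|R^k\pi X-\zeta_k\|\le C\sum_{j\ge k}(1+\delta)^{j-k}\|y_j\|,$$
which gives (13). $\square$

We also need the following fact, valid for every $\eta>0$:
$$\text{the preimage under }G\text{ of a null set is null.}\tag{14}$$
Indeed, take all $p_i=0$ and $b_{li}=1$, and let the centers tend to infinity. Then $\nabla^2E\to0$. So the analytic function $\det DG$ is not identically zero, and $G$ is a local diffeomorphism off a closed null set.

**Lemma 5.5** *The initial values for which $W^k$ converges to an exceptional point satisfying $\eta\|\nabla^2E\|<2$ form a null set.*

**Proof** Divide these exceptional points into classes according to $\mathcal I,w^*,\mathcal I_0,F_0$. By (G1) there are finitely many classes. Fix a point $W^*$ in one of them. We shall find a neighborhood of $W^*$ such that only a null set of orbits stay in it and converge to a point of the same class. Countably many such neighborhoods cover each class, so (14) will then finish the proof.

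*Step 1. Independence of the constraints.* Put $N=|\mathcal I_0|\ge1$. By (10), $\mathcal I_0$ contains all $(l,i)$ with $i\in F_0$. Let $\mathcal I_1$ consist of its other elements. With $w=w^*$ fixed, define
$$\Xi(z)=\big((\lambda_\alpha)_{\alpha\in\mathcal I_1},\ (p_i)_{i\in F_0}\big)\in\mathbb R^{N+|F_0|}.$$
This map vanishes on the class. We show that it is a submersion at $z^*$.

Suppose that $\sum_{\mathcal I_1}c_\alpha\,d\lambda_\alpha+\sum_{F_0}\xi_i\cdot dp_i=0$ at $z^*$, and set $c_\alpha=0$ outside $\mathcal I_1$. The center $a_{li}$ occurs only in $\lambda_{li}$, with derivative $2\mu(\ell_ih_ix_l)$. So $c_{li}=0$ for $i\notin F$, by Lemma 5.2(b).

For $i\in F$ the same derivative gives $c_{li}\,p_i^*\cdot U_l=0$. Also $c_{li}\,p_i^*\cdot V_{li}=-c_{li}\lambda_{li}(z^*)=0$. The flat consequents vary freely subject to having a fixed sum, so there is a vector $\xi$ with
$$\sum_lc_{li}V_{li}=\xi\quad(i\in F\setminus F_0),\qquad\xi_i=-\xi\quad(i\in F_0).$$
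Lemma 5.2(c), applied to the numbers $\|p_i^*\|c_{li}$, shows that all coefficients vanish. Thus $\Xi$ is a submersion.

From now on let $\lambda=(\lambda_\alpha)_{\alpha\in\mathcal I_0}$ and $\Lambda=D_z\lambda$. Near $z^*$ we have $\|\lambda\|\le C\|\Xi\|$, and the rows of $\Lambda$ are bounded away from zero. For $i\in F_0$ the latter follows from $d\lambda_{li}=-V_{li}\cdot dp_i$ at $z^*$ and $V_{li}\ne0$.

*Step 2. Reduction.* Put
$$y=\big(w-w^*,(b_\alpha)_{\alpha\in\mathcal I\setminus\mathcal I_0}\big),\qquad s=(b_\alpha^2)_{\alpha\in\mathcal I_0}.$$
In these variables (4) becomes
$$y^+=y-\eta\,\partial_yE,\qquad z^+=z-\eta\,\partial_zE,\qquad s_\alpha^+=s_\alpha(1-2\eta\,\partial_{s_\alpha}E)^2.$$
This map is analytic for $s$ of either sign. Its derivative at $(0,z^*,0)$ is block upper triangular. The $y$-block has spectrum in $(-1,1)$, and the other two diagonal blocks are identities.

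Lemma 5.4 gives a manifold $y=\chi(z,s)$. Since the points $(0,z,0)$ are fixed, $\chi(z,0)=0$. On the part where all $s_\alpha>0$, put $u_\alpha=\log s_\alpha$. By (9), the restricted map $R$ has the form
$$z^+=z-\eta Z(z,s),\qquad u^+=u+\Gamma(z,s),$$
where $Z$ and $\Gamma$ are $C^3$ near $(z^*,0)$ and
$$Z(z,0)=0,\qquad\partial_sZ(z,0)=\Lambda(z)^T,\qquad\Gamma_\alpha(z,0)=2\log\big(1-2\eta\lambda_\alpha(z)\big).\tag{15}$$
On a small closed ball $\mathcal U$ about $(z,s)=(z^*,0)$, the map $R$ is injective. In the coordinates $(z,u)$,
$$DR=\begin{pmatrix}I+O(\|s\|)&O(\|s\|)\\O(1)&I+O(\|s\|)\end{pmatrix},\qquad\det DR\ge e^{-C\|s\|}.\tag{16}$$

Consider an orbit of (4) that stays close enough to $W^*$ and converges to a point of the class. After discarding a null set, we may assume that its coordinates $s_\alpha$ are positive. Their successive ratios tend to $1$, so they decay more slowly than any geometric sequence.

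Let $(z_k,s_k)$ be the orbit on $\mathcal M$ that shadows it according to (13). This orbit stays in $\mathcal U$. Its $s$-coordinates are positive for large $k$, hence for all $k$, because $R$ preserves their signs. By (12) and (13), for all $k\ge1$,
$$\|s_k\|^{1/2}+\|\Xi(z_k)\|\le Ck^{-\gamma},\tag{17}$$
$$\sum_{t\ge k}\big(\|z_{t+1}-z_t\|^2+\|\sqrt{s_{t+1}}-\sqrt{s_t}\|^2\big)\le Ck^{-2},\tag{18}$$
where square roots are taken componentwise.

Fix an integer value of this constant $C$. Let $\Sigma$ be the Borel set of points $(z_0,u_0)$ with $\|u_0\|\le C$ whose orbits stay in $\mathcal U$ and satisfy (17) and (18). The map $\pi$ is a submersion, and $W\mapsto(y,z,s)$ is a local diffeomorphism where all $s_\alpha>0$. So it suffices to prove that $\Sigma$ is null.

All volumes below are taken in the coordinates $(z,u)$. By (15) and (17), on $\Sigma$ we have
$$\|u_k\|\le C\sum_{t=1}^kt^{-\gamma}.\tag{19}$$

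*Step 3. Orbits with $\sum\|s_k\|<\infty$.* Let $\Sigma'$ be the part of $\Sigma$ on which this sum is at most a given integer. By (16) and injectivity, $\operatorname{vol}\Sigma'\le C\operatorname{vol}R^k\Sigma'$ with $C$ independent of $k$. Step 1, (17) and (19) give
$$\operatorname{vol}R^k\Sigma'\le Ck^{-\gamma(N+|F_0|)}\Big(\sum_{t=1}^kt^{-\gamma}\Big)^N.$$
The right side is $O((k^{-1}\log k)^N)$ if $F_0=\emptyset$, and $O(k^{-|F_0|/2})$ otherwise. It tends to zero in both cases, so $\Sigma'$ is null.

*Step 4. Orbits with $\sum\|s_k\|=\infty$.* The initial point of such an orbit lies in infinitely many of the sets
$$\Sigma_k=\{(z_0,u_0)\in\Sigma:\|s_k\|\ge k^{-1.1}\}.$$
We shall prove that, for large $k$,
$$\operatorname{vol}R^k\Sigma_k\le Ck^N\exp(-ck^{0.05}).\tag{20}$$
By (16) and (17), $\det DR^k\ge ck^{-C}$ on $\Sigma$. So (20) implies $\sum_k\operatorname{vol}\Sigma_k<\infty$, and the Borel-Cantelli lemma completes the proof.

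Fix $\bar u$ for which the section $Y=\{z:(z,\bar u)\in R^k\Sigma_k\}$ is nonempty. Put
$$\bar s=e^{\bar u},\qquad\beta=\|\bar s\|^{1/2},\qquad\tau=\lceil k^{0.6}\rceil,\qquad\varepsilon=k^{-0.7}.$$
Then $k^{-0.55}\le\beta\le Ck^{-1/2}$. Partition $z$-space into cubes of side $\varepsilon$, and take a cube $\Omega$ containing a point $\bar z\in Y$. By (18) and the Cauchy-Schwarz inequality, the orbit of every $(z,\bar u)$ with $z\in Y\cap\Omega$ stays for $\tau$ steps in the set
$$\|z-\bar z\|\le C\varepsilon,\qquad|e^{u_\alpha/2}-\sqrt{\bar s_\alpha}|\le C\varepsilon\quad(\alpha\in\mathcal I_0).\tag{21}$$

This set is convex in $(z,u)$. On it, $s=\bar s+O(\beta\varepsilon)$, $\|s\|=O(k^{-1})$ and $\lambda(z)=O(k^{-1/2})$. By (15), the derivative of $R$ in the scaled coordinates $(z,\beta u)$ is therefore $I+B+O(\varepsilon)$ throughout (21), where
$$B=\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix},\qquad B_1=-\frac\eta\beta\Lambda(\bar z)^T\operatorname{diag}(\bar s),\qquad B_2=-4\eta\beta\Lambda(\bar z).$$
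All constants here are independent of $k$, $\bar u$ and $\Omega$.

The matrix $B_1B_2=4\eta^2\sum_\alpha\bar s_\alpha\nabla\lambda_\alpha(\bar z)\nabla\lambda_\alpha(\bar z)^T$ is positive semidefinite. Let $\nu^2$ be its largest eigenvalue, with $\nu\ge0$, and let $v$ be a corresponding unit eigenvector. By Step 1, $c\beta\le\nu\le C\beta$, and so $\|B_1\|,\|B_2\|\le C\nu$. From
$$B^{2j}=\operatorname{diag}\big((B_1B_2)^j,\ B_2(B_1B_2)^{j-1}B_1\big)$$
we obtain $\|B^j\|\le C\nu^j$ for all $j$. Hence $\|(I+B)^t\|\le C(1+\nu)^t$ for all $t$.

Expand a product of $\tau$ matrices of the form $I+B+O(\varepsilon)$ in its error terms. Since $\tau\varepsilon\to0$, the product differs from $(I+B)^\tau$ by at most
$$C(1+\nu)^\tau\big((1+C\varepsilon)^\tau-1\big)=o\big((1+\nu)^\tau\big).$$
The $z$-component of $(I+B)^\tau(v,0)$ is $\frac12\big((1+\nu)^\tau+(1-\nu)^\tau\big)v$.

Now suppose that $z$ and $z+tv$ both lie in $Y\cap\Omega$. By convexity of (21), the difference of their orbits is multiplied at each step by a matrix $I+B+O(\varepsilon)$. After $\tau$ steps their $z$-coordinates are therefore at least $\frac14(1+\nu)^\tau|t|$ apart. By (21), $|t|\le C\varepsilon(1+\nu)^{-\tau}$.

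Fubini's theorem along the direction $v$ gives $\operatorname{vol}(Y\cap\Omega)\le C(1+\nu)^{-\tau}\operatorname{vol}\Omega$. Since $Y$ lies in a fixed bounded set and $\nu\tau\ge ck^{0.05}$, summing over the cubes gives $\operatorname{vol}Y\le C\exp(-ck^{0.05})$. By (19), $\|\bar u\|\le Ck$. Integrating over $\bar u$ proves (20). $\square$

### 5.4. Local minimality and the linear rate

**Proof of Statement (ii)** We first recall why unstable points are avoided, as in [10, 11]. Suppose that at a stationary point the symmetric matrix $DG$ has an eigenvalue of modulus greater than $1$. Split vectors orthogonally as $v_++v_-$, where $v_+$ belongs to the span of the eigenvectors of such eigenvalues.

In a small ball, differences of orbits preserve the cone $\|v_+\|\ge\|v_-\|$, and in this cone $\|v_+\|$ grows by a fixed factor greater than $1$ at each step. So the points whose orbits stay in the ball lie on a Lipschitz graph of positive codimension, which is null. By a countable cover and (14), only a null set of initial values converge to such stationary points.

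Let $\mathcal N_\eta$ be the union of this set and the set in Lemma 5.5. Suppose that $W^0\notin\mathcal N_\eta$, that $W^k\to W^*$, and that $2/\eta$ is not an eigenvalue of $\nabla^2E(W^*)$. Under (A) and $\eta<2/L$, the last two conditions follow from Statement (i).

Then $W^*$ is stationary and the spectrum of $\nabla^2E(W^*)$ lies in $[0,2/\eta)$. So $W^*$ is second-order stationary, and it is not exceptional by Lemma 5.5. By (9) it is a local minimum. The remaining assertions follow from Lemma 5.2(a) and (G1). $\square$

**Proof of Statement (iii)** Put $y=(w-w^*,(b_\alpha)_{\alpha\in\mathcal I})$. Since $W^*$ is not exceptional, the $y$-space is exactly the range of $\nabla^2E(W^*)$. The symmetric matrix $I-\eta\,\partial_y^2E(W^*)$ has norm $\rho_*<1$. As $\partial_yE$ vanishes on $\{y=0\}$,
$$y^{k+1}=\big(I-\eta\,\partial_y^2E(W^*)+o(1)\big)y^k.$$
Hence $\|y^k\|=O(\rho^k)$ for every $\rho>\rho_*$. By (9), both $z^{k+1}-z^k$ and $E(W^k)-E(W^*)$ are $O(\|y^k\|^2)$. This gives (iii) and completes the proof of Theorem 4.1. $\square$

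### 5.5. The case of one input

The mechanism here is a cubic degeneracy at zero slope. A similar degeneracy is familiar in statistics from the skew-normal family [21].

**Proof of Theorem 4.2** Take a reduced model with $n$ non-flat terms. Let the first have a nonzero constant consequent $p$, and let the others have nonconstant consequents. The $4n-1$ parameter derivatives and the function $x^3h_1$ are linearly independent. Choose inputs $x^j$ on which they remain independent.

Choose a vector orthogonal to the sample vectors of the derivatives but not to that of $x^3h_1$. Choose the outputs so that the residual is a small nonzero multiple of this vector. By (3), the chosen parameter is then a stationary point $w^*$ of $E_0$ with positive definite Hessian, and $\mu(x^3h_1)\ne0$. By the implicit function theorem, such a point exists for an open set of training sets.

Now replace the first term by
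$$p\,h_1(x)\,(1+tx)\,e^{-tx+t^2x^2/2}=p\,h_1(x)\Big(1+\frac{t^3x^3}3+O(t^4)\Big).$$
For small $t$, completing the square writes the left side as a first-order rule. Its slope vanishes at $t=0$ and has $t$-derivative $p\ne0$ there. So $(w,t)$ are analytic local coordinates on $\mathbb R^d$, and
$$E=E_0(w)+t^3H(w,t),\qquad H(w^*,0)=\tfrac13p\,\mu(x^3h_1)\ne0.$$
Thus $W^*=(w^*,0)$ is stationary and is not a local minimum. Its Hessian is positive semidefinite with a one-dimensional kernel.

Along any curve through $W^*$ whose velocity $v$ lies in this kernel, the third derivative of $E$ equals $D^3E(W^*)[v,v,v]$. So we can choose a unit kernel vector $v$ with $\kappa=\frac12D^3E(W^*)[v,v,v]>0$.

For $\eta<2/L$, Lemma 5.4 applies to $G$ at $W^*$. Parametrize $\mathcal M$ by $\zeta=v\cdot(W-W^*)$. On $\mathcal M$ we have $W=W^*+\zeta v+O(\zeta^2)$, and hence
$$\zeta^+=\zeta-\eta\kappa\zeta^2+O(\zeta^3),\qquad E-E(W^*)=\tfrac13\kappa\zeta^3+O(\zeta^4).$$
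For small $\zeta_0>0$, the sequence $\zeta_k$ decreases to zero and $1/\zeta_{k+1}-1/\zeta_k\to\eta\kappa$. So $\zeta_k\sim1/(\eta\kappa k)$.

The points $W^0$ sufficiently near $W^*$ with $\zeta(\pi W^0)>0$ form a nonempty open set. By (13), their orbits stay in $K$ and in the region where $G$ was not modified, and they approach the corresponding orbits on $\mathcal M$ geometrically. Both asymptotic formulas follow. $\square$

## 6. Conclusion

Suppose that there are at least two inputs and more samples than weights, and that the learning rate is below $2/L$. Then, for almost every training set and initial value, a bounded learning sequence of the first-order T-S Pi-Sigma network converges linearly to a local minimum. In this setting the conclusion announced in [5] is therefore valid, although the error has non-strict saddle points. With one input it is false on open sets of data and initial values. Assumption (A) has been retained, and the case $J\le d$ is not covered by our argument.
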